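# Long Modulated Delays in Active Agents: Spectrum and Stability of Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long constant delay can destabilize a formation of inertial agents through a band of oscillatory modes. We study what happens when the delay varies on its own time scale, $\tau(t)=T\theta(t/T)$ with $\theta'<1$ and $T\to\infty$, in linear systems $\dot x=Ax+Bx(t-\tau(t))$ with a stable matrix $A$.

Let $\theta$ be smooth and periodic. If the circle map $s\mapsto s-\theta(s)$ is mode-locked with hyperbolic periodic orbits, we prove that the asymptotic continuous spectrum is replaced by an explicit discrete set. The stability threshold is then $\rho(A^{-1}B)=1$, however strong the resonances of the agents. Stability persists under smooth, equally periodic mismatches between the links of size a small multiple of $T$. If the rotation number is Diophantine, $B$ has rank one, and the transfer function has no imaginary zeros, the spectrum is governed by an explicit average of the constant-delay spectrum. One of these two types of delay occurs for almost every mean delay.

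For nonconstant stationary random $\theta$ with uniform $C^2$ bounds and dependence range at most the minimal delay, $\rho(A^{-1}B)<1$ implies almost sure stability for large $T$. The resulting rate is sharp in $L^1_{\rm loc}$ with respect to a complex coupling strength. As a consequence, formation modes of universality class II with a stable instantaneous part, which are unstable for all large constant delays, are stabilized by modulations of arbitrarily small relative amplitude and rate.

## 1. Introduction

Vehicles, robots and other active agents coordinate their motion using information that arrives with a delay. The stability of their formations is governed by linear Delay Differential Equations (DDEs). For a long constant delay, the spectrum of such an equation accumulates on the Asymptotic Continuous Spectrum (ACS) [2,3]. The ACS yields criteria for absolute stability [4], a classification of bifurcation scenarios [5], and a circular stability region for the Master Stability Function (MSF) [6].

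Wang, Amann, Cao, Kurths and Yanchuk [1] applied this theory to inertial agents and sorted their modes into the universality classes 0, I, II and U. Class II reflects inertia: the delayed loop attenuates constant signals but amplifies a band of nonzero frequencies. These authors ask how time-varying delays change the picture.

It is known that a varying delay can be stabilizing. Fast modulation averages to a distributed delay [12,13], spindle speed modulation suppresses machine chatter [14], and frequency shifting reduces acoustic feedback [15]. Time transformations for periodic delays were recently studied in [16].

The closest earlier work is that of Otto, Müller and Radons [7,8]. They classified periodic delays as conservative or dissipative through the circle map $t\mapsto t-\tau(t)$. By formal and numerical arguments, they related the multipliers of this map to the tail of the Lyapunov spectrum. They also identified the cumulative Doppler shift caused by dissipative delays, and the resulting plateaus, whose levels follow a static map [9,10]; see [11] for random delays. We use their classification and physical picture. To our knowledge, no rigorous counterpart of the ACS has been available for these delays.

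In this study we obtain such a counterpart. Let $A$ be stable, let $G=-A^{-1}B$ be the static gain of the loop, and let $\rho(G)$ be its spectral radius. As $T\to\infty$, the logarithmic growth per mean round trip behaves as follows.

- For **locked** periodic delays it tends to $\ln\rho(G)$, and we find the limit of the entire Floquet spectrum (Theorem 4.1).
- For **Diophantine** periodic delays it tends to the maximum of an averaged ACS, provided $B$ has rank one and the transfer function has no imaginary zeros (Theorem 4.2).
- For **short-range random** delays its upper limit is at most $\ln\rho(G)$. If $\rho(G)>0$, it converges to this value in $L^1_{\rm loc}$ as a function of a complex coupling strength (Theorem 5.1).

In the first and third cases, all resonance conditions disappear from the stability criterion. The effect is invisible for real scalar first-order equations, whose gain is already largest at frequency zero. For weakly damped inertial agents it enlarges the stability region by an arbitrarily large factor.

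The paper is organized as follows. Section 2 describes the model, and Section 3 introduces the tools and the three types of delay. Sections 4 and 5 treat periodic and random delays. Section 6 applies the results to formations, and Section 7 concludes.

## 2. The linear model with modulated delays

Consider the $N$ agents of [1], which follow a virtual leader under proportional-derivative control. In each spatial direction, their position and velocity errors $Z\in\mathbb R^{2N}$ satisfy

$$
\dot Z(t)=(I\otimes M-\mathbf L\otimes P)Z(t)+(I\otimes M^\tau-\mathbf L\otimes P^\tau)Z(t-\tau(t)),\tag{2.1}
$$

where $\mathbf L$ is the Laplacian matrix and

$$
M=\begin{bmatrix}0&1\\-k_0&-h_0\end{bmatrix},\quad
M^\tau=\begin{bmatrix}0&0\\-k_0^\tau&-h_0^\tau\end{bmatrix},\quad
P=\begin{bmatrix}0&0\\k&h\end{bmatrix},\quad
P^\tau=\begin{bmatrix}0&0\\k^\tau&h^\tau\end{bmatrix}.
$$

We take

$$
\tau(t)=T\theta(t/T),\qquad 0<\theta_-\le\theta\le\theta_+,\qquad \sup\theta'<1,\tag{2.2}
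$$

and call $\theta$ the *delay profile*. The relative amplitude and the maximal rate of the modulation do not depend on $T$.

If each link delivers its relative measurement with its own delay, the delayed matrix splits into a sum over the links. With $s=t/T$ and $\varepsilon=1/T$, we are led to

$$
\varepsilon x'(s)=Ax(s)+\sum_jB_j\,x(\Phi_j(s)),\qquad \Phi_j(s)=s-\theta_j(s).\tag{2.3}
$$

Here $A$ and the finitely many $B_j$ may be arbitrary complex $d\times d$ matrices, and we put $B=\sum_jB_j$. For a common profile, (2.3) becomes

$$
\varepsilon x'(s)=Ax(s)+Bx(\Phi(s)),\qquad \Phi(s)=s-\theta(s).\tag{2.4}
$$

Following [7,8], we call $\Phi$ the *access map*. Growth rates below refer to the time $s$; dividing by $T$ gives the rates in $t$.

## 3. Preliminaries

### 3.1. Static gain and asymptotic continuous spectrum

A matrix is *stable* if all its eigenvalues have negative real parts. For stable $A$, set

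$$
H(z)=(z-A)^{-1}B,\qquad G=H(0)=-A^{-1}B.
$$

If $B$ has rank one, then $g(z)=\operatorname{tr}H(z)$ is the transfer function of the loop, and the ACS is described by

$$
\gamma(\omega)=\ln|g(i\omega)|,\qquad \gamma(0)=\ln\rho(G).
$$

For all sufficiently large constant delays, the system is stable if $\max\gamma<0$ and unstable if $\max\gamma>0$ [2].

An unstable instantaneous part cannot be stabilized by modulation.

**Lemma 3.1.** *If $A$ has an eigenvalue with positive real part, then (2.4) has an exponentially growing solution for all small $\varepsilon$.*

*Proof.* Choose $\beta>0$ such that $A-\beta$ is hyperbolic and still unstable. Solving Lyapunov equations on its two spectral subspaces gives a Hermitian matrix $Q$ with a positive eigenvalue and $(A-\beta)^*Q+Q(A-\beta)\ge2I$. In the time $t$, put $y=e^{-\beta t}x$, $y_\tau=y(t-\tau(t))$ and $E=y^*Qy-\int_{t-\tau(t)}^t|y|^2$. Then

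$$
\dot E\ge|y|^2-2e^{-\beta\tau}\|QB\||y||y_\tau|+(1-\dot\tau)|y_\tau|^2\ge0
$$

for large $T$. An initial function with $E>0$ therefore gives $|x(t)|\ge ce^{\beta t}$. ∎

### 3.2. Classification of delay profiles

If $\theta$ is $C^\infty$ and 1-periodic, then $\Phi$ induces a diffeomorphism of $\mathbb T=\mathbb R/\mathbb Z$. The mean round-trip time

$$
\alpha=\lim_{n\to\infty}\frac{s-\Phi^n(s)}{n}>0
$$

is minus its rotation number.

**Definition 3.2.** A smooth 1-periodic profile is

- **locked** if $\alpha=p/q$ in lowest terms and every periodic orbit has multiplier $m=(\Phi^q)'(s)\ne1$;
- **Diophantine** if there are $c,b>0$ such that $|\alpha-p/q|\ge cq^{-b}$ for all integers $p$ and $q\ge1$.

**Lemma 3.3.** *Let $\tilde\theta$ be smooth and 1-periodic with $\tilde\theta'<1$. For almost every $\theta_0>-\min\tilde\theta$, the profile $\theta_0+\tilde\theta$ is locked or Diophantine.*

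*Proof.* Tsujii [22] proved that, for a $C^3$ circle diffeomorphism $f$ and almost every $t$, the rotation number of $f+t$ is rational or of Roth type. Numbers of Roth type are Diophantine. For fixed $p,q$, we have $\partial_{\theta_0}\Phi^q<0$, so the equation $\Phi^q(s)=s-p$ defines $\theta_0$ as a smooth function of $s$. Multiplier 1 occurs exactly at its critical points. The critical values form a null set by Sard's theorem. ∎

**Definition 3.4.** A profile is **short-range random** if it is a stationary process with $C^2$ paths such that

1. the paths are not almost surely constant;
2. $\theta_-\le\theta\le\theta_+$, $|\theta'|\le\delta_0<1$ and $|\theta''|\le C$, with deterministic constants;
3. its restrictions to $(-\infty,0]$ and $[\theta_-,\infty)$ are independent.

Examples are obtained by smoothing a bounded stationary noise of finite range with a compactly supported kernel, scaling it down, and adding a large enough constant.

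### 3.3. Floquet exponents

Let $A$ be stable and all profiles smooth and 1-periodic. A number $\mu$ is a *Floquet exponent* if (2.3) has a solution $e^{\mu s}u(s)$ with $u\ne0$ of period 1. We denote the set of exponents by $\Sigma_\varepsilon$ and put $\Lambda_\varepsilon=\sup\operatorname{Re}\Sigma_\varepsilon$. The system is exponentially stable if $\Lambda_\varepsilon<0$ and unstable if $\Lambda_\varepsilon>0$ [23, Ch. 8].

When $A-\varepsilon\mu$ is stable, the equation for $u$ is equivalent to $u=Ku$, where

$$
K=\sum_j\int_0^\infty e^{(A-\varepsilon\mu)v}B_jV_{j,\varepsilon v}\,dv,\qquad
(V_{j,\eta}u)(s)=e^{-\mu\theta_j(s-\eta)}u(\Phi_j(s-\eta)).\tag{3.1}
$$

We write $\Sigma_\varepsilon\to\Sigma$ if every point of $\Sigma$ is a limit of exponents as $\varepsilon\to0$, and every finite subsequential limit of exponents lies in $\Sigma$.

For $\operatorname{Re}\mu\ge0$ we have $\|K\|_{C^0}\le Ce^{-\theta_-\operatorname{Re}\mu}$, so $\Lambda_\varepsilon$ is bounded above uniformly in $\varepsilon$. Since $\Sigma_\varepsilon$ is invariant under $\mu\mapsto\mu+2\pi i$,

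$$
\Sigma_\varepsilon\to\Sigma\quad\Longrightarrow\quad\Lambda_\varepsilon\to\sup\operatorname{Re}\Sigma.\tag{3.2}
$$

We use the conventions $\sup\emptyset=\ln0=-\infty$.

## 4. The case of periodic delays

### 4.1. Locked delays: asymptotic discrete spectrum

For a locked profile, let $m$ run over the multipliers of the periodic orbits and define

$$
\mathcal M=\{m^n:\ m<1,\ n\ge0\}\cup\{m^{-n}:\ m>1,\ n\ge1\},
$$

$$
\Sigma_0=\{\mu\in\mathbb C:\ e^{p\mu}\in\nu^q\mathcal M\text{ for some eigenvalue }\nu\text{ of }G\}.\tag{4.1}
$$

**Theorem 4.1.** *Let $A$ be stable and let $\theta$ be locked with $\alpha=p/q$. Consider (2.3) with smooth 1-periodic profiles $\theta_j$.*

*(i) Along every sequence with $\varepsilon\to0$ and $\theta_j\to\theta$ in $C^\infty$ for all $j$, with no relation between the rates,*

$$
\Sigma_\varepsilon\to\Sigma_0,\qquad \Lambda_\varepsilon\to\frac{\ln\rho(G)}{\alpha}.
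$$

*(ii) If $\rho(G)\ne1$, there are a number $T_0$ and a $C^\infty$ neighborhood $\mathcal U$ of $\theta$ with the following property. For all $T\ge T_0$ and all $\theta_j\in\mathcal U$, the system is exponentially stable if $\rho(G)<1$ and unstable if $\rho(G)>1$.*

The proof measures a solution in a space of high regularity near the attracting orbits of $\Phi$, and in the dual space elsewhere. This idea comes from the theory of Ruelle resonances and their stochastic stability [17–19]. We give a direct argument that allows matrix kernels of either sign.

*Proof.* Fix a sequence as in (i) and a bounded open disc $\Omega\subset\mathbb C$. All estimates are uniform for $\mu\in\Omega$, and we freely discard finitely many terms of the sequence. Write $W^r$ for the Sobolev space $W^{r,2}(\mathbb T,\mathbb C^d)$. Transposes refer to the pairing $\int u^\top\varphi$.

*Step 1: two regions.* The periodic points are finite in number and are alternately attracting and repelling. Choose a compact neighborhood $I_+$ of the attracting points, inside their basin, with $\Phi(I_+)\subset\operatorname{int}I_+$. Choose smooth $\chi_\pm\ge0$ such that $\chi_+^2+\chi_-^2=1$, $\operatorname{supp}\chi_+\subset I_+$, and $\chi_+=1$ near $\Phi(I_+)$. The set $I_-=\operatorname{supp}\chi_-$ is disjoint from $\Phi(I_+)$ and contains no attracting point.

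It follows that $(\Phi^{\pm n})'\to0$ uniformly on $I_\pm$. For large $n_0$, the weights $w_\pm=\sum_{n=0}^{n_0-1}(\Phi^{\pm n})'$ satisfy

$$
(\Phi^{\pm1})'\,w_\pm\circ\Phi^{\pm1}=w_\pm-1+(\Phi^{\pm n_0})'<w_\pm\quad\text{on }I_\pm .
$$

Hence there are $\delta>0$ and $\kappa<1$ such that all maps $S=\Phi_j(\cdot-\eta)$ with $0\le\eta\le2\delta$ satisfy

$$
S(I_+)\cap I_-=\emptyset,\qquad (S^{\pm1})'\,w_\pm\circ S^{\pm1}\le\kappa w_\pm\quad\text{on }I_\pm.\tag{4.2}
$$

*Step 2: block estimates.* For an integer $r\ge2$, define two equivalent norms on $W^r$ by

$$
\|u\|_\pm=\|w_\pm^{-r}u^{(r)}\|_{L^2}+\|u\|_{L^2}.
$$

Let $X=W^r\oplus W^{-r}$, with the norm $\|\cdot\|_+$ on the first summand and the dual of $\|\cdot\|_-$ on the second. Define

$$
\mathbf K=\begin{bmatrix}K^{++}&K^{+-}\\K^{-+}&K^{--}\end{bmatrix},\qquad K^{ab}=\chi_aK\chi_b .
$$

The operators $V_{j,\eta}$ and $K$ are uniformly bounded on each fixed Sobolev space. In particular, $K^{-+}:W^{r-1}\to W^{-r}$ is uniformly bounded.

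By (4.2), $\chi_+V_{j,\eta}\chi_-=0$ for $\eta\le2\delta$. In $K^{+-}$ we may therefore insert a smooth factor $\zeta(\varepsilon v)$, where $\zeta=0$ on $(-\infty,\delta]$ and $\zeta=1$ on $[2\delta,\infty)$. The integral in (3.1) then becomes convolution with the smooth kernel

$$
\varepsilon^{-1}\zeta(\eta)e^{(A-\varepsilon\mu)\eta/\varepsilon}B_j .
$$

Every derivative of this kernel is $O(e^{-c/\varepsilon})$ in $L^1$. Thus

$$
\|K^{+-}\|_{W^{-r}\to W^r}\to0.\tag{4.3}
$$

For $\eta\le2\delta$, the operators $\chi_+V_{j,\eta}\chi_+$ and $(\chi_-V_{j,\eta}\chi_-)^\top$ have the form $u\mapsto a\cdot(u\circ S^{\pm1})$, where $a$ is uniformly smooth and supported in $I_\pm$. The $r$th derivative of this expression is

$$
a\,\big((S^{\pm1})'\big)^r\,u^{(r)}\circ S^{\pm1}
$$

plus terms with fewer derivatives of $u$. We apply (4.2) and integrate in $v$; the range $\varepsilon v>2\delta$ contributes $o(1)$. With $K_+=K^{++}$ and $K_-=(K^{--})^\top$, we obtain

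$$
\|K_\pm u\|_\pm\le(C\kappa^r+o(1))\|u\|_\pm+C_r\|u\|_{W^{r-1}},\tag{4.4}
$$

where $C$ does not depend on $r$.

In particular, $\mathbf K$ is uniformly bounded on $X$. It has a nonzero fixed vector if and only if $\mu\in\Sigma_\varepsilon$. Indeed, $u=Ku$ gives the fixed vector $(\chi_+u,\chi_-u)$. Conversely, let $(u_+,u_-)$ be fixed and put $u=\chi_+u_++\chi_-u_-$. Then $u_\pm=\chi_\pm Ku$, so $u=Ku$ and $u_\pm=\chi_\pm u$. The distribution $u$ is smooth, because $K$ gains one derivative for $\varepsilon>0$.

*Step 3: reduction to a determinant.* Let $\Pi$ be convolution with a Fejér kernel. It has finite rank, equals its transpose, and commutes with differentiation. As its degree grows, $\|1-\Pi\|_{W^r\to W^{r-1}}\to0$, and its commutators with $w_\pm^{-r}$ tend to zero in norm on $L^2$. So $\|1-\Pi\|_\pm\le3$ for large degree. Write

$$
\mathbf K=\mathbf E+\mathbf F,\qquad
\mathbf F=\begin{bmatrix}K^{++}\Pi&0\\K^{-+}\Pi&\Pi K^{--}\end{bmatrix}.
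$$

Take first $r$ and then the degree sufficiently large. By Step 2, eventually $\|\mathbf E\|\le1/2$.

For smooth $u$, dominated convergence in (3.1) gives

$$
Ku\to K_0u:=Ge^{-\mu\theta}\,u\circ\Phi\quad\text{in }C^\infty,
$$

and likewise for the transposes. Hence $\mathbf F\to\mathbf F_0$ in norm with bounded rank, and $\mathbf E\to\mathbf E_0$ strongly. Consequently $(1-\mathbf E)^{-1}\mathbf F$ converges in trace norm.

The functions

$$
\Delta_\varepsilon(\mu)=\det\big(1-(1-\mathbf E)^{-1}\mathbf F\big)
$$

are holomorphic and uniformly bounded on $\Omega$, so they converge locally uniformly to $\Delta_0$. The zeros of $\Delta_\varepsilon$ are the points of $\Sigma_\varepsilon\cap\Omega$. The zeros of $\Delta_0$ are the points where $1-\mathbf K_0$ is not invertible.

*Step 4: the limit operator.* We have $K_0^{+-}=0$, and the diagonal blocks of $1-\mathbf K_0$ are Fredholm of index zero. It therefore suffices to decide when $1-V$ is invertible on $W^r$, for $V=K_0^{++}$ and $V=(K_0^{--})^\top$. In both cases $Vu=a\cdot(u\circ S)$, where now $S=\Phi^{\pm1}$ and $a$ is a smooth matrix function supported in $I_\pm$.

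Let $O$ be the set of attracting periodic points of $S$. The operator $V$ induces a map on the finite-dimensional quotient of $W^r$ formed by the $(r-1)$-jets on $O$. This map is block triangular in the order $n$ of the derivative, with diagonal blocks

$$
(u_s)_{s\in O}\mapsto\big(a(s)S'(s)^nu_{S(s)}\big)_{s\in O},\qquad 0\le n<r.
$$

We have $\chi_\pm=1$ on $O$, and the values of $\theta$ along a periodic orbit add up to $p$. The product around an orbit is therefore

$$
e^{-p\mu}G^qm^n\quad\text{if }S=\Phi,\qquad\qquad e^{-p\mu}(G^\top)^qm^{-n-1}\quad\text{if }S=\Phi^{-1}.
$$

The additional factor $m^{-1}$ is the Jacobian in the transpose. Since $\Omega$ is bounded, only boundedly many $n$ can contribute to $\Sigma_0\cap\Omega$. Thus, for large $r$, one of the two jet maps has eigenvalue 1 exactly when $\mu\in\Sigma_0$. In that case the corresponding operator $1-V$ is not onto.

Now let $\mu\notin\Sigma_0$ and $u=Vu$. The jets of $u$ vanish on $O$, so $|u(s)|\le C\operatorname{dist}(s,O)^{r-1}$. Also, $u$ is supported in $I_\pm$, where $\operatorname{dist}(S^ns,O)\le C\kappa_1^n$ for some $\kappa_1<1$. Hence

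$$
|u(s)|\le\|a\|_\infty^n|u(S^ns)|\le C'\big(\|a\|_\infty\kappa_1^{r-1}\big)^n\to0,
$$

provided $r$ was chosen large enough. So $1-V$ is injective, and therefore invertible.

We have shown that the zero set of $\Delta_0$ is the finite set $\Sigma_0\cap\Omega$. Hurwitz's theorem gives $\Sigma_\varepsilon\to\Sigma_0$. Since $\max\mathcal M=1$, (3.2) completes the proof of statement (i).

If statement (ii) failed, there would be a sequence of counterexamples with $\varepsilon\to0$ and $\theta_j\to\theta$, contradicting (i). ∎

*Remark.* The neighborhood $\mathcal U$ does not depend on $T$, so the delays of different links may differ by a fixed fraction of $T$. For constant delays, mismatches of order one already change the relative phases $e^{-i\omega(\tau_j-\tau_l)}$ in the characteristic equation by order one.

### 4.2. Diophantine delays: averaged continuous spectrum

By the Herman–Yoccoz theorem [21], a smooth circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation. For a Diophantine profile there is thus a smooth diffeomorphism $\Psi$ of $\mathbb R$ with

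$$
\Psi(s+1)=\Psi(s)+1,\qquad\Psi\circ\Phi=\Psi-\alpha.
$$

Its derivative $\psi=\Psi'$ is the invariant probability density of the access map.

Suppose that $B$ has rank one and $g(i\omega)\ne0$ for all real $\omega$. Let $\ell(\omega)$ be a continuous branch of $\ln g(i\omega)$, and define

$$
\bar\ell(\omega)=\int_0^1\ell(\omega\psi(s))\psi(s)\,ds,\qquad
\bar\gamma(\omega)=\operatorname{Re}\bar\ell(\omega)=\int_0^1\gamma(\omega\psi(s))\psi(s)\,ds.\tag{4.5}
$$

**Theorem 4.2.** *Let $A$ be stable, $B$ of rank one, $g(i\omega)\neq0$ for all real $\omega$, and $\theta$ Diophantine. Then (2.4) has the following properties as $\varepsilon\to0$.*

*(i) Every Floquet exponent in a fixed bounded set lies within $O(\varepsilon)$ of one of the points*

$$
\mu_{n,l}=\frac{\bar\ell(2\pi n\varepsilon)+2\pi il}{\alpha}-2\pi in,\qquad n,l\in\mathbb Z.
$$

*(ii) $\Sigma_\varepsilon\to\{\mu:\alpha\operatorname{Re}\mu\le\max\bar\gamma\}$, and hence $\Lambda_\varepsilon\to\max\bar\gamma/\alpha$.*

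*(iii) $\gamma(0)\le\max\bar\gamma\le\max\gamma$. The second inequality is strict if $\theta$ is nonconstant and $\gamma(0)<\max\gamma$.*

*Proof.* We first bring the Floquet problem to diagonal form up to $O(\varepsilon)$. Use the time $\sigma=\Psi(s)$, which leaves the exponents unchanged, and put $\beta(\sigma)=\psi(\Psi^{-1}\sigma)$. Write $B=bc^\top$ and $\mathsf Sy=y(\cdot-\alpha)$. For bounded $\mu$ and small $\varepsilon$, the Floquet problem for $x=e^{\mu\sigma}u(\sigma)$ is equivalent to the following equation for $y=c^\top u$:

$$
y=e^{-\mu\alpha}c^\top\big(\varepsilon\beta(\partial_\sigma+\mu)-A\big)^{-1}b\,\mathsf Sy.\tag{4.6}
$$

The operator $\varepsilon\beta\partial_\sigma-A=\varepsilon\partial_s-A$ has a uniformly bounded compact inverse on $L^2(\mathbb T)$. Dropping the term $\varepsilon\beta\mu$ therefore changes (4.6) by $O(\varepsilon)$ in operator norm.

Call $a(\sigma,\omega)$ a *symbol* if it is 1-periodic in $\sigma$ and all the derivatives $\partial_\sigma^ja$ and $\partial_\sigma^j\partial_\omega a$, $j\ge0$, are bounded. With $e_n=e^{2\pi in\sigma}$, define

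$$
\operatorname{Op}(a)e_n=a(\cdot,2\pi n\varepsilon)e_n.
$$

Expand $a=\sum_j\hat a_j(\omega)e_j$. This gives $\|\operatorname{Op}(a)\|\le\sum_j\|\hat a_j\|_\infty$ and, for a second symbol $f$,

$$
\|\operatorname{Op}(a)\operatorname{Op}(f)-\operatorname{Op}(af)\|\le2\pi\varepsilon\sum_j\|\hat a_j'\|_\infty\sum_l|l|\,\|\hat f_l\|_\infty=O(\varepsilon).\tag{4.7}
$$

The matrix function $Q=(i\omega\beta(\sigma)-A)^{-1}$ is a symbol, and

$$
(\varepsilon\beta\partial_\sigma-A)\operatorname{Op}(Q)=1+\varepsilon\beta\operatorname{Op}(\partial_\sigma Q).
$$

So the operator in (4.6) equals $e^{-\mu\alpha}\operatorname{Op}(g(i\omega\beta))\mathsf S+O(\varepsilon)$.

The function $f(\sigma,\omega)=\ell(\omega\beta(\sigma))-\bar\ell(\omega)$ has zero mean in $\sigma$. Moreover, $\partial_\sigma f=(\beta'/\beta)\ell_1(\omega\beta)$, where $\ell_1(\omega)=\omega\ell'(\omega)$ is a rational function bounded on $\mathbb R$. Hence $f$ is a symbol. By the Diophantine condition, so is

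$$
\phi=\sum_{j\ne0}\frac{\hat f_j(\omega)}{1-e^{-2\pi ij\alpha}}\,e_j .
$$

The symbol $a=e^\phi$ satisfies

$$
g(i\omega\beta(\sigma))\,a(\sigma-\alpha,\omega)=e^{\bar\ell(\omega)}a(\sigma,\omega).
$$

Since $1/a$ is also a symbol, (4.7) shows that $\operatorname{Op}(a)$ has a uniformly bounded inverse for small $\varepsilon$. Conjugation by $\operatorname{Op}(a)$ turns (4.6) into

$$
\big(1-e^{-\mu\alpha}D+E(\mu)\big)y=0,\qquad De_n=e^{\bar\ell(2\pi n\varepsilon)-2\pi in\alpha}e_n.
$$

Here $D$ and $E$ are compact, $E$ is holomorphic in $\mu$, and $\|E\|\le C\varepsilon$. As $D$ is diagonal,

$$
\|(1-e^{-\mu\alpha}D)^{-1}\|\le\frac{C}{\min\{1,\ \inf_{n,l}|\mu-\mu_{n,l}|\}}.\tag{4.8}
$$

A Neumann series now proves statement (i).

For (ii), it remains to show that exponents actually occur near the points $\mu_{n,l}$. The function $\bar\gamma$ is smooth and tends to $-\infty$ at infinity. By Sard's theorem, it suffices to approximate points $\mu^\circ$ for which $\alpha\operatorname{Re}\mu^\circ$ is a regular value of $\bar\gamma$ below its maximum. Such a value has finitely many preimages $\omega_1,\dots,\omega_J$.

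Fix $\eta>0$. Since $\alpha$ is irrational, we can choose $\mu_*=\mu_{n_*,l_*}$ with $n_*=\omega_1/(2\pi\varepsilon)+O_\eta(1)$ and $|\mu_*-\mu^\circ|<\eta$, for all small $\varepsilon$.

We claim that, for each fixed $R$ and small $\varepsilon$, at most $J$ points $\mu_{n,l}$ lie within $R\varepsilon$ of $\mu_*$. Comparing real parts shows that each such point has $n=\omega_j/(2\pi\varepsilon)+O(1)$ for some $j$. For two points with the same $j$, the difference $n-n'$ is bounded. Comparing imaginary parts then gives $\operatorname{dist}((n-n')\alpha,\mathbb Z)=O(\varepsilon)$. This forces $n=n'$ and then $l=l'$, which proves the claim.

Apply the claim with $R=3(J+2)R_0$. One of the circles $|\mu-\mu_*|=3jR_0\varepsilon$, $1\le j\le J+1$, stays at distance at least $R_0\varepsilon$ from all the $\mu_{n,l}$. If $R_0$ is large, (4.8) gives $\|(1-e^{-\mu\alpha}D)^{-1}E\|<1$ on this circle.

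Under this inequality, the operator Rouché theorem [24] states that the perturbed and unperturbed families have the same number of singular points inside the circle, counted with multiplicity. One singular point of the unperturbed family is $\mu_*$. Hence there is a Floquet exponent within $\eta+O(\varepsilon)$ of $\mu^\circ$. Together with (i) and (3.2), this proves statement (ii).

The inequalities in (iii) follow from $\bar\gamma(0)=\gamma(0)$ and (4.5). Suppose that $\bar\gamma(\omega)=\max\gamma>\gamma(0)$. Then $\omega\ne0$ and $\gamma$ is constant on $\omega\psi(\mathbb T)$. For nonconstant $\theta$ this is a nondegenerate interval, which is impossible because $\gamma$ is real analytic and nonconstant. ∎

## 5. The case of random delays

Let $A$ be stable and $\theta$ short-range random. Denote the evolution operator of (2.4) on $C([-\theta_+,0],\mathbb C^d)$ by $U(s,s_0)$. Variation of constants on steps of length $\theta_-$ gives

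$$
\|U(s,s_0)\|\le C^{1+s-s_0}\tag{5.1}
$$

uniformly in $\varepsilon$. A stationary process of finite range is ergodic. By Kingman's subadditive theorem, the Lyapunov exponent

$$
\Lambda_\varepsilon=\lim_{S\to\infty}\frac{\ln\|U(S,0)\|}{S}=\inf_{S>0}\frac{\mathbb E\ln\|U(0,-S)\|}{S}\tag{5.2}
$$

exists almost surely and is deterministic.

**Theorem 5.1.** *Let $A$ be stable and $\theta$ short-range random, and put $\alpha=\mathbb E\theta(0)$.*

*(i) We have $\limsup_{\varepsilon\to0}\Lambda_\varepsilon\le\ln\rho(G)/\alpha$. In particular, if $\rho(G)<1$, then (2.4) is almost surely exponentially stable for each sufficiently large $T$.*

*(ii) Let $\rho(G)>0$, and let $\Lambda_\varepsilon(z)$ be the exponent obtained by replacing $B$ with $zB$. Then*

$$
\Lambda_\varepsilon(z)\to\frac{\ln(|z|\rho(G))}{\alpha}\quad\text{in }L^1_{\rm loc}(\mathbb C\setminus\{0\}).
$$

Over $n$ round trips, frequencies change by the Doppler factor $J_n(s)=(\Phi^n)'(s)$. The main step is to show that no signal can spend a positive fraction of its round trips in a given frequency band. This must hold for all orbits at once, including exceptional ones.

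For $R>0$, define

$$
\mathcal N_n=\sup_{s\in[-\theta_+,0]}\ \sup_{a\in\mathbb R}\ \#\{0\le j<n:\ |\ln J_j(s)-a|<R\}.
$$

**Lemma 5.2.** *For a short-range random profile, $-\Phi^n(0)/n\to\alpha$ almost surely, and $\mathbb E\mathcal N_n/n\to0$ for every $R$.*

*Proof.* Let $Y(t)$ be the sequence of pairs $(\theta,\theta')(\Phi^nt)$, $n\ge0$. Its law does not depend on $t$. The random function $Y(t)$, $t\le s-\theta_-$, is independent of $(\theta,\theta')(s)$. By Fubini's theorem, $Y(s-\theta(s))$ is independent of $(\theta,\theta')(s)$ and has the law of $Y(s)$. Thus, for each fixed $s$, the terms of $Y(s)$ are independent and identically distributed. The first assertion follows from the law of large numbers.

By stationarity, $\mathbb E\theta'(0)=0$ and $\theta'(0)$ is not almost surely zero. Hence

$$
\mathbb EJ_n(s)^{1/2}=\kappa^n,\qquad\kappa=\mathbb E\sqrt{1-\theta'(0)}<1.
$$

Fix $\beta>0$ with $e^{3\beta/2}\kappa<1$. Call a point $t$ *$l$-neutral* if $|\ln J_j(t)|\le\beta l$ for all $0\le j\le l$.

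Let $t$ be $l$-neutral and $|t'-t|\le ce^{-\beta l}/l$, with $c$ small. Since $\ln\Phi'$ is uniformly Lipschitz, induction on $j\le l$ gives

$$
|\ln J_j(t')-\ln J_j(t)|\le1,\qquad|\Phi^jt'-\Phi^jt|\le ec/l.
$$

If $[0,1]$ contains an $l$-neutral point, it follows that $\int_0^2J_l^{1/2}\ge c'e^{-3\beta l/2}/l$. By Markov's inequality, this event has probability

$$
p_l\le Cl\,(e^{3\beta/2}\kappa)^l\to0.
$$

The orbit segments in the definition of $\mathcal N_n$ lie in $[-(n+1)\theta_+,0]$. Each visits any unit interval at most $1+1/\theta_-$ times. So the number of $l$-neutral points on every such segment is bounded by a single random variable $X_l$ with $\mathbb EX_l\le Cnp_l$.

Now fix $s$ and $a$, and let $\mathcal V$ be the set of indices being counted. Let $b$ be a deterministic bound for $|\ln\Phi'|$, put $\beta'=\beta/(2b)$, and take $l\ge4R/\beta$. Call a gap between consecutive elements of $\mathcal V$ *long* if its length exceeds $\beta'l$. Let $q_l$ be the number of long gaps.

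Suppose that $j\in\mathcal V$, that $j+l\le\max\mathcal V$, and that no long gap begins in $[j,j+l]$. Then, for $0\le i\le l$,

$$
|\ln J_i(\Phi^js)|=|\ln J_{j+i}(s)-\ln J_j(s)|\le2R+b\beta'l\le\beta l,
$$

so $\Phi^js$ is $l$-neutral. Therefore

$$
\#\mathcal V\le X_l+l+2lq_l.
$$

We average this inequality over the $m$ scales $l=2^m,\dots,2^{2m-1}$, with $m$ large. A gap of length $x$ contributes at most $2x/\beta'$ to $\sum_llq_l$, so this sum is at most $2n/\beta'$. The resulting bound is independent of $s$ and $a$:

$$
\mathcal N_n\le\frac1m\sum_lX_l+4^m+\frac{4n}{\beta'm}.
$$

Take expectations, divide by $n$, and let first $n$ and then $m$ tend to infinity. ∎

*Proof of Theorem 5.1.* Fix $\rho_1>\rho(G)$ and a Hilbert norm on $\mathbb C^d$ in which $\|G\|<\rho_1$. Since $H(i\omega)\to0$ at infinity, there are $R>0$ and $\Gamma\ge1$ such that

$$
\|H(i\omega)\|\le\rho_1\quad\text{if }|\ln|\omega||\ge R,\qquad\qquad\|H(i\omega)\|\le\Gamma\rho_1\quad\text{for all }\omega.\tag{5.3}
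$$

*Step 1: the limit on a finite time interval.* Fix a large $S$ and a realization of $\theta$. Let $x$ be a solution starting at time $-S$ with initial norm at most 1. By (5.1) and (2.4), $x$ is bounded and has Lipschitz constant $O(1/\varepsilon)$ on $[-S,0]$. With $f(v)=e^{Av}B$,

$$
x(s)=\int_0^{\varepsilon^{-1/2}}f(v)\,x(\Phi(s-\varepsilon v))\,dv+o(1),\qquad -S+\tfrac12\le s\le0.\tag{5.4}
$$

All errors in this step are uniform in $x$ and $s$.

For $s\in[-\theta_+,0]$, let $n=n(s)$ be the largest integer with $\Phi^n(s)\ge-S+1$. Iterate (5.4) $n$ times, with integration variables $v_0,\dots,v_{n-1}$. The final argument of $x$ is

$$
\Phi^n(s)-\varepsilon\sum_{j<n}c_jv_j+O(\varepsilon^2|v|^2),\qquad c_j=J_n(s)/J_j(s).
$$

By the Lipschitz bound, dropping the remainder changes the integral by $O(\varepsilon)$.

Let $\tilde x$ equal $x$ on $[\Phi^ns-1,\Phi^ns]$ and vanish elsewhere. Then

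$$
x(s)=\int_0^\infty f_{n,s}(v)\,\tilde x(\Phi^ns-\varepsilon v)\,dv+o(1),
$$

where $f_{n,s}$ is the ordered convolution of the kernels $c_j^{-1}f(\cdot/c_j)$, $j<n$. By (5.1) and the choice of $n$, the function $\tilde x$ is bounded independently of $S$. Hence

$$
\limsup_{\varepsilon\to0}\|U(0,-S)\|\le C\sup_{s\in[-\theta_+,0]}\|f_{n(s),s}\|_{L^1}.\tag{5.5}
$$

*Step 2: the kernel estimate.* The Fourier transform of $f_{n,s}$ is

$$
F(\omega)=H(i\omega c_0)\cdots H(i\omega c_{n-1}).
$$

For each $\omega$, at most $\mathcal N_n$ of these factors have norm greater than $\rho_1$, by (5.3). A common rescaling of the $c_j$ preserves both this property and the $L^1$ norm, so we may assume $\max c_j=1$.

Both $H(i\omega)$ and its derivative are $O(1/(1+|\omega|))$. Using this decay for a factor with $c_j=1$, the product rule gives

$$
\|F(\omega)\|+\|F'(\omega)\|\le\frac{Cn\rho_1^n\Gamma^{\mathcal N_n}}{1+|\omega|}.
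$$

The Cauchy–Schwarz inequality and Plancherel's theorem yield

$$
\|f_{n,s}\|_{L^1}\le C(\|F\|_{L^2}+\|F'\|_{L^2})\le Cn\rho_1^n\Gamma^{\mathcal N_n}.\tag{5.6}
$$

*Step 3: the upper bound.* Since $\Phi$ is increasing, $n(s)-n(0)$ is uniformly bounded. Also $n(s)\le S/\theta_-$. Combine (5.2), (5.5) and (5.6), using the reverse Fatou lemma, which applies by (5.1):

$$
\limsup_{\varepsilon\to0}\Lambda_\varepsilon\le\frac1S\Big(\ln(CS)+\mathbb En(0)\,\ln\rho_1+\mathbb E\mathcal N_{\lceil S/\theta_-\rceil}\,\ln\Gamma\Big).
$$

By Lemma 5.2, the right-hand side tends to $\ln\rho_1/\alpha$ as $S\to\infty$. Letting $\rho_1\downarrow\rho(G)$ proves statement (i).

*Step 4: sharpness.* We use subharmonicity of Lyapunov exponents, as in [20]. The operator $U(0,-S)$ is a polynomial in $z$, so $S^{-1}\mathbb E\ln\|U(0,-S)\|$ is subharmonic in $z$ or identically $-\infty$. These functions decrease to $\Lambda_\varepsilon(z)$ along $S=2^n$.

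Let $\nu$ be an eigenvalue of $G$ with $|\nu|=\rho(G)$. At $z_*=1/\nu$, a corresponding eigenvector is a constant solution, so $\Lambda_\varepsilon(z_*)\ge0$. Thus

$$
w_\varepsilon(z)=\Lambda_\varepsilon(z)-\alpha^{-1}\ln(|z|\rho(G))
$$

is subharmonic on $\mathbb C\setminus\{0\}$ and satisfies $w_\varepsilon(z_*)\ge0$. By (5.1), these functions are locally bounded above, uniformly in $\varepsilon$.

We apply the compactness theorem for subharmonic functions [25, Thm. 4.1.9]. A sequence that is locally bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $w$. Along this subsequence, $\limsup w_\varepsilon\le w$ everywhere, with equality almost everywhere.

Statement (i) gives $w\le0$ almost everywhere, and hence everywhere. Since $w(z_*)\ge0$, the maximum principle gives $w\equiv0$. Every subsequential limit is therefore zero, which proves statement (ii). ∎

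## 6. Stability of formations

### 6.1. Stability conditions and universality classes

For an eigenvalue $\lambda$ of $\mathbf L$, put

$$
(k_\lambda,h_\lambda,k^\tau_\lambda,h^\tau_\lambda)=(k_0,h_0,k_0^\tau,h_0^\tau)+\lambda(k,h,k^\tau,h^\tau),\qquad
g_\lambda(z)=-\frac{k_\lambda^\tau+h_\lambda^\tau z}{z^2+h_\lambda z+k_\lambda}.
$$

**Corollary 6.1.** *Let $\mathbf L$ be any Laplacian matrix, not necessarily diagonalizable. Suppose that, for every eigenvalue $\lambda$, both roots of $z^2+h_\lambda z+k_\lambda$ have negative real parts. Put*

$$
\rho_*=\max_\lambda\left|\frac{k_0^\tau+\lambda k^\tau}{k_0+\lambda k}\right|.
$$

*For each fixed profile and all sufficiently large $T$, the formation has the following properties.*

*(i) If the profile is locked, the formation is exponentially stable when $\rho_*<1$ and unstable when $\rho_*>1$. The same holds for link-dependent 1-periodic profiles in a fixed $C^\infty$ neighborhood of it.*

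*(ii) If the profile is short-range random and $\rho_*<1$, the formation is almost surely exponentially stable.*

*(iii) Let the profile be Diophantine, and let each $g_\lambda$ either vanish identically or have no imaginary zeros. The formation is exponentially stable when $\max_{\lambda,\omega}\bar\gamma_\lambda(\omega)<0$ and unstable when this maximum is positive. Here $\bar\gamma_\lambda=-\infty$ if $g_\lambda\equiv0$.*

*Proof.* A Schur triangularization of $\mathbf L$ makes (2.1) block triangular, with diagonal blocks $A=M-\lambda P$ and $B=M^\tau-\lambda P^\tau$. Each $A$ is stable, each $B$ has rank at most one, and the transfer function is $g_\lambda$. The static gain of the whole system therefore has spectral radius $\max_\lambda|g_\lambda(0)|=\rho_*$. Theorems 4.1 and 5.1, applied to the whole system, give (i) and (ii).

For (iii), the Floquet exponents are those of the diagonal blocks. Blocks with $g_\lambda\equiv0$ have $B=0$ and are stable. Theorem 4.2 applies to the others. ∎

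The delayed velocity gains do not appear in $\rho_*$. The damping matters only through the stability of the instantaneous part.

For real $\lambda$, we can compare with the classification in [1, Theorem 4.1]. When $k_\lambda>|k_\lambda^\tau|$, define $h_\lambda^-\ge0$ by

$$
(h_\lambda^-)^2=2k_\lambda+(h_\lambda^\tau)^2-2\sqrt{k_\lambda^2-(k_\lambda^\tau)^2}.
$$

Theorem 4.1 and Lemma 3.1 give the last column of the following table.

| Parameters of the mode | Class | Long constant delay | Long locked delay |
|---|---|---|---|
| $k_\lambda>\lvert k_\lambda^\tau\rvert,\ h_\lambda>h_\lambda^-$ | 0 | stable | stable |
| $k_\lambda>\lvert k_\lambda^\tau\rvert,\ 0<h_\lambda<h_\lambda^-$ | II | **unstable** | **stable** |
| $0<k_\lambda<\lvert k_\lambda^\tau\rvert,\ h_\lambda>0$ | I | unstable | unstable |
| $k_\lambda<0$ or $h_\lambda<0$ | includes U | unstable | unstable |

The modes in the first two rows are also almost surely stable under long short-range random delays.

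### 6.2. Examples

*Example 1: a weak sinusoidal modulation.* Let

$$
\tau(t)=T\big(1+a\sin(2\pi t/T)\big),\qquad 0<a<\frac1{2\pi}.
$$

The access map has the fixed points $0$ and $1/2$ on $\mathbb T$, with multipliers $1-2\pi a$ and $1+2\pi a$. So the profile is locked with $p=q=1$.

Take uncoupled agents with $(k_0,h_0,k_0^\tau,h_0^\tau)=(6,1,1.5,-3)$, which belong to class II. Since $|g(i\sqrt6)|=7.5/\sqrt6>3$, a long constant delay multiplies some errors by more than 3 per round trip. With the modulation, the Floquet multipliers converge to

$$
-\tfrac14(1-2\pi a)^n\quad\text{and}\quad-\tfrac14(1+2\pi a)^{-n-1},\qquad n\ge0.
$$

The asymptotic factor per round trip therefore tends to $1/4$ in modulus, however small $a$ is. The order of the limits matters: $a$ is fixed before $T\to\infty$, and the system is unstable for $a=0$.

*Example 2: the stability disc of the MSF.* Let $M^\tau=P=0$, $k_0,h_0>0$ and $k^\tau\ne0$, as in [1, Theorem 5.2]. Assume also that $h^\tau=0$ and $h_0^2<2k_0$. Then

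$$
g_\lambda(z)=-\frac{\lambda k^\tau}{z^2+h_0z+k_0}.
$$

The limiting stability regions in the $\lambda$-plane for constant and for locked delays are discs with radii

$$
r_{\rm const}=\frac{h_0\sqrt{k_0-h_0^2/4}}{|k^\tau|},\qquad r_{\rm locked}=\frac{k_0}{|k^\tau|}.
$$

Their ratio exceeds the quality factor $\sqrt{k_0}/h_0$ of the agents. The second radius is that of the circle obtained in [1] from the low-frequency part of the bifurcation curve. For these weakly damped agents, that circle is the limiting stability boundary under a locked modulation, but lies outside the stability region for a long constant delay.

For a nonconstant Diophantine profile, the radius lies in $(r_{\rm const},r_{\rm locked}]$ by Theorem 4.2(iii). For a short-range random profile, every $\lambda$ with $|\lambda|<r_{\rm locked}$ is stable for large $T$. In any bounded region outside this disc, the area of the stable set tends to zero by Theorem 5.1(ii).

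## 7. Conclusions

For a long modulated delay and a stable instantaneous part, the dynamics of the access map decides which frequencies matter for stability. Under a locked delay only frequency zero matters, and the spectrum becomes discrete. Under a Diophantine delay, for rank-one loops without imaginary zeros, the ACS survives in averaged form. Short-range random delays also remove the oscillatory instabilities. For inertial formations, locked and short-range random modulations therefore stabilize every class II mode whose instantaneous part is stable.

Several questions remain open. We have not treated the null set of mean delays excluded in Lemma 3.3, nor independent random delays on different links. In the random case, the lower bound is proved in $L^1_{\rm loc}$ and not for every coupling strength. We also give no estimate of the required size of $T$, or of the transient amplification that a signal undergoes while its frequency crosses the unstable band. Both may be large for weak modulations and would matter in applications.
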